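# What Patient Coalitions Can Afford

Claude

*Autonomous unpublished manuscript*

## Abstract

When the discount factor $\gamma$ tends to one, the normalized discounted cost of a single agent in a finite game converges to a long-run average cost. This paper shows that coalitions with individual budgets behave very differently. Take a finite game with rational costs and fix rational budgets for all but $d$ members of a coalition. The sets of budgets in $[0,1]^d$ that the other $d$ members can afford in the limit are exactly the upward closed, effectively closed sets. Affordability in the limit is undecidable already for three agents. Nevertheless, the margin by which a formula of discounted coalition logic holds in a finite game converges at rate $(1-\gamma)^{1/3}$. For coalitions of bounded size, this gives a fully polynomial additive approximation scheme that covers all discount factors and the limit.

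## 1 Introduction

Coalition logic [Pauly, 2002] and ATL [Alur et al., 2002] describe what groups of agents can achieve. Resource-bounded logics [Alechina et al., 2011] also record what it costs them. Bozzone and Naumov [2021] added discounting. Their modality $[C]_x\varphi$ says that coalition $C$ can maintain $\varphi$ while each member $a$ keeps her discounted cost within her own budget $x(a)$. They gave a complete axiomatization in which the discount factor $\gamma$ does not occur.

Truth in a given game, however, does depend on $\gamma$. This is awkward when discounting serves only to make infinite costs comparable. The usual remedy is to multiply costs by $1-\gamma$ and let $\gamma$ tend to one, that is, to make the agents *patient*. For one cost function, the values then converge [Bewley and Kohlberg, 1976]. On graphs with rational weights, the limit is the long-run average value, a rational number that can be computed exactly [Zwick and Paterson, 1996].

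Related problems with several cost functions are also well behaved. Patient players who jointly control a repeated game can reach exactly the convex hull of its payoff vectors [Sorin, 1986]. Against an opponent, the achievable vectors of long-run averages form a finite union of polyhedra [Brenguier and Raskin, 2015], and achievability is in coNP [Velner et al., 2015]. One might thus expect the budgets of a patient coalition to have a simple description.

As an example, suppose that agent $a$ runs a pump at cost 1 per step. At any moment she may hand it over, once and for all, to agent $b$, who then pays 1 per step. A handover after $k$ steps gives the normalized costs
$$(1-\gamma^k,\;\gamma^k).$$
The budget $(1/2,1/2)$ suffices only if $\gamma^k=1/2$ for some $k$, so the answer keeps changing as $\gamma\to1$. With any positive extra allowance, however, this budget suffices for all $\gamma$ close to one. We call such a budget *affordable*. Every budget $(x,1-x)$ with $0\le x\le1$ is affordable, although the only possible long-run averages are $(1,0)$ and $(0,1)$.

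In this example, timing lets the agents choose a real number. We show that it also lets them run any algorithm, and we determine exactly which sets of budgets result.

1. **Characterization.** Fix rational budgets for all but $d$ members of a coalition in a finite game with rational costs. The possible sets of affordable budgets in $[0,1]^d$ for those $d$ members are exactly the upward closed, effectively closed sets. Three members with fixed budgets suffice (Theorem 3).
2. **Undecidability.** Affordability is $\Pi^0_1$-complete for three agents and one fixed budget vector (Theorem 4).
3. **Approximation.** In a finite game with $n$ states, the margin of any formula, including a nested one, is within $O((n(1-\gamma))^{1/3})$ of its limit. The constant depends only on the formula and the largest cost (Theorem 1). No bound of this kind has a better exponent (Theorem 5). For rational data and coalitions of bounded size, margins have a fully polynomial additive approximation scheme (Theorem 2).

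The closest earlier convergence result is the weak approachability theorem of Vieille [1992], for games with one state. Flesch et al. [2018] study approachability in expectation in games with absorbing states. For a fixed $\gamma$, exact questions about several discounted sums run into the arithmetic of $\gamma$ [Chatterjee et al., 2013; Boker et al., 2015]. Our construction uses no arithmetic property of the discount factor.

## 2 Outline

Sections 3 and 4 recall the games and the logic and define affordability. Section 5 introduces margins. Section 6 bounds their rate of convergence, and Section 7 turns the bound into an algorithm. Section 8 proves the characterization and the undecidability result. Section 9 concludes. The appendix shows that the exponent $1/3$ is optimal.

## 3 Game Definition

We use the finite members of the class of games of Bozzone and Naumov [2021]. A coalition is a subset of a finite set $\mathcal A$ of agents.

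**Definition 1.** A finite game is a tuple $(W,t,\Delta,\varepsilon,M,\pi)$, where

1. $W$ is a finite set of states, $t\notin W$ is a terminal state, and $W^+=W\cup\{t\}$;
2. $\Delta$ is a finite set of actions, and $\varepsilon\in\Delta$;
3. the mechanism $M$ is a finite subset of $W\times\Delta^{\mathcal A}\times[0,\infty)^{\mathcal A}\times W^+$ such that every pair $(w,\delta)\in W\times\Delta^{\mathcal A}$ extends to a tuple $(w,\delta,u,w')\in M$, and in every such tuple $\delta(a)=\varepsilon$ implies $u(a)=0$;
4. $\pi$ maps propositional variables to subsets of $W$.

The number $u(a)$ is the cost of the transition to agent $a$. A game is *rational* if all its costs are rational. Throughout, $n=|W|$, and $K$ is the maximum of 1 and the largest cost.

For a coalition $C$ and a profile $\alpha\in\Delta^C$, let $\mathrm{Out}(w,\alpha)$ be the set of pairs $(u|_C,w')$ such that $(w,\delta,u,w')\in M$ for some $\delta$ extending $\alpha$. This set is finite and nonempty. The coalition has no control over which of its elements occurs.

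**Definition 2.** A play is a finite sequence $w_0,\delta_0,u_0,w_1,\dots,w_N$, where $N\ge0$ and $(w_i,\delta_i,u_i,w_{i+1})\in M$ for all $i<N$. A strategy $\sigma$ of coalition $C$ assigns a profile in $\Delta^C$ to each play. A play follows $\sigma$ if each $\delta_i$ extends the profile assigned to the prefix ending in $w_i$.

Thus, strategies have perfect recall.

## 4 Syntax and Semantics

Formulas are given by the grammar
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid[C]_x\varphi,$$
where $x\in[0,\infty)^C$. We call the numbers $x(a)$ *budgets*. For $\mu>0$, formula $\varphi/\mu$ is obtained by dividing every budget in $\varphi$ by $\mu$.

**Definition 3.** Let $\gamma\in(0,1)$ and $w\in W$. The relation $w\Vdash_\gamma\varphi$ has the usual clauses for variables and Boolean connectives. Further, $w\Vdash_\gamma[C]_x\varphi$ if $C$ has a strategy such that every play from $w$ that follows it satisfies

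1. $\sum_{i<N}\gamma^iu_i(a)\le x(a)$ for each $a\in C$, and
2. $w_N=t$ or $w_N\Vdash_\gamma\varphi/\gamma^N$.

The division by $\gamma^N$ is the convention of Bozzone and Naumov that nested budgets are stated in today's money. To read budgets as amounts per step, we evaluate $\varphi/(1-\gamma)$ in place of $\varphi$.

**Definition 4.** Fix a state $w$, a coalition $C$, and a variable $p$. A vector $x\in[0,\infty)^C$ is *affordable* if, for every $\tau>0$,
$$w\Vdash_\gamma[C]_{(x+\tau)/(1-\gamma)}\,p$$
holds for all $\gamma$ sufficiently close to one. Here $\tau$ is added to every coordinate.

## 5 Margins

The pump example shows that truth values need not converge. We therefore measure how much money a formula has to spare, in the spirit of robust semantics for temporal logic [Fainekos and Pappas, 2009]. The parameter $r$ below is the present value of one unit of money spent in the current state.

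**Definition 5.** For $w\in W$ and $r\in[0,1]$, the margin $m_\gamma(\varphi,w,r)$ is defined recursively:

1. $m_\gamma(p,w,r)$ is $K$ if $w\in\pi(p)$ and $-K$ otherwise;
2. $m_\gamma(\neg\varphi,w,r)=-m_\gamma(\varphi,w,r)$;
3. $m_\gamma(\varphi\to\psi,w,r)=\max\{-m_\gamma(\varphi,w,r),m_\gamma(\psi,w,r)\}$;
4. $m_\gamma([C]_x\varphi,w,r)$ is
$$\sup_\sigma\,\inf\,\min\Big(\{m_\gamma(\varphi,w_N,r\gamma^N)\}\cup\Big\{x(a)-r(1-\gamma)\sum_{i<N}\gamma^iu_i(a):a\in C\Big\}\Big).$$

The infimum is over the plays from $w$ that follow strategy $\sigma$ of $C$, and $m_\gamma(\varphi,t,\cdot)$ is read as $K$.

For real $\tau$, define the relaxed formula $\varphi^\tau$ by
$$p^\tau=p,\quad(\neg\varphi)^\tau=\neg(\varphi^{-\tau}),\quad(\varphi\to\psi)^\tau=\varphi^{-\tau}\to\psi^\tau,\quad([C]_x\varphi)^\tau=[C]_{x+\tau}(\varphi^\tau).$$
We use this notation only when all resulting budgets are nonnegative.

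**Lemma 1.**

1. *Margins lie in $[-K,K]$ and are $K$-Lipschitz in $r$. Changing each budget by at most $\tau$ changes the margin by at most $\tau$.*
2. *Let $r>0$. The statement $w\Vdash_\gamma\varphi/(r(1-\gamma))$ is true if $m_\gamma(\varphi,w,r)>0$ and false if $m_\gamma(\varphi,w,r)<0$.*
3. *There is $m^\infty_\gamma(\varphi,w,r)\in[-\infty,\infty]$ such that, for each $\tau$, the margin $m_\gamma(\varphi^\tau,w,r)$ is the truncation of $m^\infty_\gamma(\varphi,w,r)+\tau$ to $[-K,K]$.*

**Proof.** All three parts are proved by induction on $\varphi$. Part 1 uses $0\le(1-\gamma)\sum_{i<N}\gamma^iu_i(a)\le K$.

In part 2, only the modal case needs comment. If the margin is positive, then some strategy makes every term of the minimum positive on every play. By the induction hypothesis at $r\gamma^N$, this strategy satisfies Definition 3. If the margin is negative, then every strategy admits a play with a negative term. That play violates one of the two conditions of Definition 3.

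For part 3, define $m^\infty_\gamma$ by Definition 5 with $\infty$ in place of $K$. Then $m^\infty_\gamma(\varphi^\tau,w,r)=m^\infty_\gamma(\varphi,w,r)+\tau$. Truncation commutes with negation, suprema, and infima. Truncating the budget terms in item 4 has no effect on the minimum, because they are at least $-K$ and the first term is at most $K$. Hence $m_\gamma$ is the truncation of $m^\infty_\gamma$. ∎

## 6 Convergence

Dividing all costs and budgets by $K$ divides all margins by $K$. In the proofs of this section and the next, we therefore assume $K=1$.

Fix a coalition $C$ and a function $b:W^+\times[0,1]\to[-1,1]$ that is 1-Lipschitz in its second argument. A point $y=(z,r)$ of $Y=\mathbb R^C\times[0,1]$ records the remaining budgets and the present value of money. Along a play, it moves by
$$y_{i+1}=y_i-(1-\gamma)\,r_i\,(u_i|_C,1).$$
Let $F(w,y)$ be the minimum of $b(w,r)$ and the numbers $z(a)$, $a\in C$. Put
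$$U^b_\gamma(w,y)=\sup_\sigma\inf F(w_N,y_N),$$
where $y_0=y$ and the infimum is over the plays from $w$ that follow $\sigma$. If $b=m_\gamma(\varphi,\cdot,\cdot)$, then $U^b_\gamma(w,(x,r))=m_\gamma([C]_x\varphi,w,r)$.

We have $U^b_\gamma(t,y)=F(t,y)$. With perfect recall, a continuation strategy can be chosen separately after each first step. Thus, for $w\in W$,
$$U^b_\gamma(w,y)=\min\Big\{F(w,y),\ \max_\alpha\min_{(u,w')\in\mathrm{Out}(w,\alpha)}U^b_\gamma\big(w',y-(1-\gamma)r(u,1)\big)\Big\}.\tag{1}$$
Write $|\cdot|$ for the Euclidean norm. Replacing $y$ by $y'=(z',r')$ changes $F$ and $U^b_\gamma$ by at most
$$\|z-z'\|_\infty+|r-r'|\le2|y-y'|.\tag{2}$$
At $r=0$, the value $U^b_\gamma$ does not depend on $\gamma$. Hence, for any two discount factors,
$$U^b_\gamma(w,y)-U^b_{\gamma'}(w,y')\le2\min\{r,r'\}+2|y-y'|.\tag{3}$$

The next proof uses doubling of variables, a method from the theory of Hamilton–Jacobi equations [Crandall and Lions, 1984]. The exponent $1/3$ also occurs in the homogenization estimate of Capuzzo-Dolcetta and Ishii [2001]. Their estimate assumes coercivity, which is a form of controllability. Our games have no such property, so we finish the argument by finding a cycle of states.

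**Lemma 2.** *Let $\lambda=\max\{1-\gamma,1-\gamma'\}$ and $E=\sqrt{|C|+1}$. Then $|U^b_\gamma(w,y)-U^b_{\gamma'}(w,y)|\le500E(n\lambda)^{1/3}$ for all $w$ and $y$.*

**Proof.** Write $U=U^b_\gamma$, $V=U^b_{\gamma'}$, and $\eta=23E(n\lambda)^{1/3}$. By symmetry, it suffices to prove $U-V\le21\eta$. By (3), we may assume $\eta\le1$. Define
$$\Phi(w,y,y')=U(w,y)-V(w,y')-\eta r-\frac{|y-y'|^2}{2\eta}.$$
Its supremum $\Theta$ is finite by (3). It suffices to prove $\Theta\le20\eta$, so suppose that $\Theta>20\eta$.

Choose $w_0,\bar y,\bar y'$ with $\Phi(w_0,\bar y,\bar y')\ge\Theta-\lambda$, and put $\xi=(\bar y-\bar y')/\eta$. Since $\Phi(w_0,\bar y,\bar y)\le\Theta$ and $\lambda\le\eta$, bound (2) gives $|\xi|^2/2\le2|\xi|+1$. Also, $U(w_0,\bar y)-V(w_0,\bar y')\ge19\eta$. These two inequalities and (3) imply
$$|\xi|\le5,\qquad\bar r,\bar r'\ge4\eta.\tag{4}$$

For each $w\in W^+$, define
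$$P(w)=\max_{y\in Y}\Big(U(w,y)-\eta r-\xi\cdot(y-\bar y)-\frac{2|y-\bar y|^2}{\eta}\Big),$$
$$Q(w)=\min_{y'\in Y}\Big(V(w,y')-\xi\cdot(y'-\bar y')+\frac{2|y'-\bar y'|^2}{\eta}\Big).$$
By (2), these extrema are attained, say at $y_w=\bar y+h_w$ and $y'_w=\bar y'+h'_w$. Define the gap
$$g(w)=\Theta+\eta|\xi|^2/2-P(w)+Q(w).$$
Taking $y=\bar y$ and $y'=\bar y'$ shows that $g(w_0)\le\lambda$. For every $w$, we have $\Phi(w,y_w,y'_w)\le\Theta$ and
$$\frac{|y_w-y'_w|^2}{2\eta}\le\frac{\eta|\xi|^2}{2}+\xi\cdot(h_w-h'_w)+\frac{|h_w|^2+|h'_w|^2}{\eta}.$$
Therefore,
$$g(w)\ge(|h_w|^2+|h'_w|^2)/\eta.\tag{5}$$

**Claim 1.** *If $g(w)\le\eta^3/(900E^2)$, then $w\ne t$, and there are a state $w^+$ and a number $\beta$ such that $|\beta|\le5E$ and*
$$P(w^+)-P(w)\ge(1-\gamma)\,\bar r\,(\beta+3\eta/4),$$
$$Q(w^+)-Q(w)\le(1-\gamma')\,\bar r'\,(\beta+\eta/4).$$

**Proof of Claim.** By (5), both $|h_w|$ and $|h'_w|$ are at most $\rho=\eta^2/(30E)$. Hence,
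$$U(w,y_w)-V(w,y'_w)\ge P(w)-Q(w)-10\rho\ge\Theta-g(w)-10\rho>19\eta,$$
whereas
$$F(w,y_w)-F(w,y'_w)\le2(5\eta+2\rho)<11\eta.$$
Since $U\le F$, it follows that $V(w,y'_w)<F(w,y'_w)$. Thus $w\ne t$, and $V(w,y'_w)$ equals the max-min term of (1).

Choose $\alpha$ attaining the maximum in (1) for $U$ at $(w,y_w)$. For this $\alpha$, choose the outcome $(u,w^+)$ attaining the inner minimum for $V$ at $(w,y'_w)$. Put $e=(u,1)$ and $\beta=\xi\cdot e$. Then $|e|\le E$, $|\beta|\le5E$, and
$$U(w^+,y_w-(1-\gamma)r_we)\ge U(w,y_w),$$
$$V(w^+,y'_w-(1-\gamma')r'_we)\le V(w,y'_w).$$
Substitute these two new points into the definitions of $P(w^+)$ and $Q(w^+)$, and expand the squares. Since $(4\rho E+2\lambda E^2)/\eta\le\eta/6$, we obtain
$$P(w^+)-P(w)\ge(1-\gamma)\,r_w\,(\beta+5\eta/6),$$
$$Q(w^+)-Q(w)\le(1-\gamma')\,r'_w\,(\beta+\eta/6).$$
In each line, the last factor has absolute value at most $6E$. By (4), the ratios $r_w/\bar r$ and $r'_w/\bar r'$ differ from 1 by at most $\eta/(120E)$. So we may replace $r_w,r'_w$ by $\bar r,\bar r'$ at the price of changing the last factors by at most $\eta/20$. This proves the claim. ∎

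The claim implies $g(w^+)\le g(w)+12E\lambda$. Moreover,
$$\lambda+12En\lambda\le13En\lambda=\frac{13\eta^3}{23^3E^2}\le\frac{\eta^3}{900E^2}.$$
Applying the claim repeatedly from $w_0$ therefore gives states $w_0,\dots,w_n$, all in $W$. Two of them coincide. Summing the inequalities of the claim around this cycle gives
$$\sum_i(\beta_i+3\eta/4)\le0\le\sum_i(\beta_i+\eta/4),$$
which is impossible. ∎

**Theorem 1.** *Consider a finite game and a formula $\varphi$ of modal depth $k$ whose coalitions have at most $d$ members. If $0<\gamma\le\gamma'<1$, then*
$$|m_\gamma(\varphi,w,r)-m_{\gamma'}(\varphi,w,r)|\le500\,Kk\sqrt{d+1}\,\big(n(1-\gamma)\big)^{1/3}.$$
*Hence $m_*=\lim_{\gamma\to1}m_\gamma$ exists, and the same bound holds with $m_*$ in place of $m_{\gamma'}$.*

**Proof.** Use induction on $\varphi$, simultaneously for all $w$ and $r$. Boolean connectives do not increase the error. For $[C]_x\psi$, put $b=m_\gamma(\psi,\cdot,\cdot)$ and $b'=m_{\gamma'}(\psi,\cdot,\cdot)$. Then
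$$|U^b_\gamma-U^{b'}_{\gamma'}|\le|U^b_\gamma-U^b_{\gamma'}|+\|b-b'\|_\infty.$$
Lemma 2 bounds the first term, and the induction hypothesis bounds the second. ∎

**Corollary 1.** *Fix a finite game and a state $w$, and treat the budgets in a formula $\varphi$ as independent parameters. Outside a closed set of parameters of measure zero, the truth value of $w\Vdash_\gamma\varphi/(1-\gamma)$ is constant for all $\gamma$ sufficiently close to one.*

**Proof.** By Lemma 1(2), the truth value stabilizes unless $m_*(\varphi,w,1)=0$. This zero set is closed by Lemma 1(1). By Lemma 1(3), if $m_*(\varphi,w,1)=0$, then $m_*(\varphi^\tau,w,1)\ne0$ for $\tau\ne0$. So the zero set meets each line of one fixed direction at most once, and Fubini's theorem applies. ∎

**Corollary 2.** *A vector $x$ is affordable if and only if $m_*([C]_xp,w,1)\ge0$.*

**Proof.** Let $\tau>0$. If the limit is nonnegative, then $m^\infty_\gamma([C]_xp,w,1)>-\tau$ for $\gamma$ close to one. By Lemma 1, the formula in Definition 4 is then true. Conversely, if that formula is true, Lemma 1 gives $m_\gamma([C]_xp,w,1)\ge-\tau$. Let $\gamma\to1$ and then $\tau\to0$. ∎

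## 7 Approximation

Direct backward induction needs a horizon of order $1/(1-\gamma)$, which can be exponential in the length of $\gamma$. Theorem 1 removes this dependence.

**Theorem 2.** *There is an algorithm that computes $m_\gamma(\varphi,w,1)$ within $K/J$. Its input is a finite rational game, a state $w$, a formula $\varphi$ with rational budgets, a positive integer $J$, and either a rational $\gamma\in(0,1)$ or $\gamma=*$. For any fixed bound $d$ on the size of the coalitions in $\varphi$, it runs in time polynomial in $J$ and the length of the input.*

**Proof.** Let $\eta=1/J$, let $k\ge1$ bound the modal depth, and put
$$\lambda_0=\frac1n\Big(\frac{\eta}{2000k(d+1)}\Big)^3,\qquad H=\Big\lceil\frac{4k}{\eta\lambda_0}\Big\rceil.$$
If $\gamma=*$ or $\gamma>1-\lambda_0$, replace $\gamma$ by $1-\lambda_0$. By Theorem 1, this changes the margin by at most $\eta/4$. Now $\gamma^H\le\eta/(4k)$.

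We approximate the margins of the subformulas, from the inside out, at all states and all $r\in\{1,\gamma,\dots,\gamma^{H-1},0\}$. For a modal subformula, make two changes in the definition of $U^b_\gamma$. First, set $r$ to zero as soon as it reaches $\gamma^H$. Second, round each payment $(1-\gamma)ru(a)$ down to a multiple of $\eta/(4kH)$. On every play, these changes alter the payoff by at most $\eta/(2k)$.

The vector of accumulated payments now takes at most $(4kH/\eta+1)^d$ values. At $r=0$, the value is the minimum of the remaining budgets and $\sup_\sigma\inf b(w_N,0)$. The latter is found by solving one safety game for each of the at most $n+1$ values of $b(\cdot,0)$. All other values follow by backward induction from (1). All numbers involved have polynomial length.

An error in $b$ changes the result by at most that error. Thus, the total error is at most $\eta/4+k\cdot\eta/(2k)<\eta$. ∎

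## 8 Universality

In this section, the remaining budgets of three agents serve as the registers of a computer. The coalition carries out a computation, and the mechanism may challenge any step.

Several ingredients come from hybrid systems. Computing with linear flows is due to Asarin et al. [1995]. Challenges were used for weighted timed games by Brihaye et al. [2005]. Letting the simulating player give up at a vanishing loss is an idea of Bouyer et al. [2015]. Guilmant et al. [2025] combine it with an encoding of both counters by one number. Our games have no clocks, guards, or resets, so all tests must be built from the budgets.

It is convenient to allow negative costs.

**Definition 6.** An *arena* has finitely many nodes. At each node, the coalition $\mathcal A$ picks one of finitely many options. The mechanism then picks a pair $(u,v')$ from a finite nonempty set attached to that option. Here $u\in\mathbb Q^{\mathcal A}$ is the cost and $v'$ is the next node. Plays are infinite. For $z\in\mathbb R^{\mathcal A}$ and $r\in[0,1]$, let
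$$G_\gamma(v,z,r)=\sup_\sigma\,\inf\,\min_{a\in\mathcal A}\Big(z(a)-r(1-\gamma)\sum_{i\ge0}\gamma^iu_i(a)\Big),$$
where the infimum is over the plays from $v$ that follow $\sigma$.

**Lemma 3.** *In every arena, $G_*=\lim_{\gamma\to1}G_\gamma$ exists. Let $B$ be a rational vector such that $u+B\ge0$ for all costs $u$ of the arena. Then one can construct a finite rational game in which a vector $z+B\ge0$ is affordable for $\mathcal A$ at $v$ if and only if $G_*(v,z,1)\ge0$.*

**Proof.** The states are the nodes, where $p$ is true, and one absorbing state, where $p$ is false and costs are zero. The actions are $\varepsilon$ and the names of the options. The first agent names the option, and each cost $u$ is replaced by $u+B$. If some agent plays $\varepsilon$, or the named option is unavailable, the game moves to the absorbing state at no cost to anyone.

In Definition 5, a strategy that allows this last move scores $-K$, the least possible value. Such strategies can be ignored. Costs are nonnegative, so the infimum over finite plays equals the infimum of the totals over infinite plays. Hence, whenever $z+rB\ge0$,
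$$m_\gamma([\mathcal A]_{z+rB}\,p,v,r)=\min\{K,G_\gamma(v,z,r)\}.\tag{6}$$
Adding a constant to all coordinates of $z$ adds that constant to $G_\gamma$. To prove convergence, we may thus assume that the least coordinate of $z+rB$ is zero. Then $G_\gamma\le0$, so $G_\gamma$ converges by (6) and Theorem 1. The last statement follows from (6) and Corollary 2. ∎

We use four kinds of nodes.

- At a *choice* node, the coalition selects a successor at zero cost.
- At a *challenge* node, the mechanism selects a successor at zero cost.
- At a node $\mathsf{flow}(u)$, the coalition either stays at cost $u$ or moves to the unique successor at zero cost.
- A node $\mathsf{end}(u)$ is absorbing and has cost $u$.

**Lemma 4.** *At a choice node, $G_*(v,z,r)$ is the maximum of $G_*(v',z,r)$ over the successors $v'$. At a challenge node, it is the minimum. At $\mathsf{end}(u)$, it is the least coordinate of $z-ru$. At $\mathsf{flow}(u)$ with successor $v'$,*
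$$G_*(v,z,r)=\max_{0\le\theta\le r}G_*(v',z-\theta u,r-\theta).$$

**Proof.** The functions $G_\gamma$ are Lipschitz in $(z,r)$ with a common constant. So they converge uniformly on compact sets, and $G_*$ is continuous. A zero-cost step only replaces $r$ by $\gamma r$, which gives the first two statements. The third holds for each $\gamma$.

At a flow node, staying for $j$ steps leads to $(z-\theta u,r-\theta)$ with $\theta=r(1-\gamma^j)$. Staying forever corresponds to $\theta=r$, because at $r=0$ the value is the same at all nodes. These values of $\theta$ are $(1-\gamma)$-dense in $[0,r]$. Passing to the limit gives the last statement. ∎

A *machine* has two counters, initially zero, and reads an infinite input $c_1c_2\dots$ over the alphabet $\{0,1\}^d$. Each instruction does one of four things: it increments a counter; it branches on whether a counter is zero, decrementing it if not; it reads the next letter and branches on it; or it halts. Such machines effectively simulate all Turing machines with a one-way input, since two counters can encode a work tape [Minsky, 1967]. The *value* of an input is $\sum_{i\ge1}2^{-i}c_i\in[0,1]^d$.

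**Lemma 5.** *Let $d\ge0$. From a machine, one can construct a finite rational game with $3+d$ agents and a state with the following property. For each $x\in[0,1]^d$, the vector $(\frac72,\frac72,3,x)$ is affordable for $\mathcal A$ if and only if the machine runs forever on some input whose value is at most $x$ in every coordinate.*

**Proof.** Call agents $1,2,3$ the *registers* and the other $d$ agents the *payers*. Let $e_1,e_2,e_3$ be the unit vectors of the registers. We identify a letter $c$ with the vector that is $c$ on the payers and zero on the registers.

We build an arena in which every flow node and every end node satisfies $u_1+u_2+u_3=1$. A *position* is a vector $z$ with $z_1+z_2+z_3\in[0,1]$. Put
$$G(v,z)=G_*(v,z,z_1+z_2+z_3).$$
Flows preserve the equality $r=z_1+z_2+z_3$, so Lemma 4 applies to $G$. We say that $z$ *wins* at $v$ if $G(v,z)\ge0$. At $\mathsf{end}(u)$, the register coordinates of $z-ru$ sum to zero. Thus, $z$ wins there if and only if these three coordinates vanish and the other coordinates of $z-ru$ are nonnegative.

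For $\{i,j,k\}=\{1,2,3\}$, let $\mathsf{zero}(i)$ be $\mathsf{flow}(e_j)$ followed by $\mathsf{end}(e_k)$. A position wins at $\mathsf{zero}(i)$ if and only if its payer coordinates are nonnegative and $(z_i,z_j,z_k)=(0,\theta,r-\theta)$ for some $\theta\in[0,r]$. That is,
$$z\text{ wins at }\mathsf{zero}(i)\iff z\ge0\text{ and }z_i=0.\tag{7}$$

Let $f$ be a rational vector with $f_i=0$ and $f_1+f_2+f_3<1$. The fragment $\mathsf{pour}(i,f)$ starts at a node
$$v=\mathsf{flow}\Big(\frac{e_i-f}{1-f_1-f_2-f_3}\Big).$$
Next comes a challenge node, whose successors are $\mathsf{zero}(i)$ and the exit $v'$ of the fragment.

**Claim 2.** *Let $z\ge0$ be a position and $z'=z+z_i(f-e_i)$.*

1. *If $z$ wins at $v$, then $z'\ge0$ and $z'$ wins at $v'$.*
2. *If $z'\ge0$, then $G(v,z)\ge\min\{0,G(v',z')\}$.*

**Proof of Claim.** The flow makes coordinate $i$ zero exactly when $\theta=z_i(1-f_1-f_2-f_3)$, and it then leads to $z'$. If $z$ wins, then by Lemma 4 some $\theta$ leads to a position that wins at both $\mathsf{zero}(i)$ and $v'$. By (7), that position is $z'$ and is nonnegative.

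Conversely, suppose that $z'\ge0$. Then this $\theta$ lies in $[0,r]$, since $r-\theta=z'_1+z'_2+z'_3$. Part 2 follows from Lemma 4 and (7). ∎

We combine pours in pairs to obtain the following operations on nonnegative positions with $z_3=0$. Here $q\in(0,\frac12]$ is rational, $c$ is a letter, and $\ell\in\{2,3\}$.

| Operation | First part | Second part | Effect |
|---|---|---|---|
| $\mathsf{scale}(q)$ | $\mathsf{pour}(2,\frac23e_3)$ | $\mathsf{pour}(3,\frac{3q}2e_2)$ | multiplies $z_2$ by $q$ |
| $\mathsf{pay}(c)$ | $\mathsf{pour}(1,\frac23e_3-c)$ | $\mathsf{pour}(3,\frac34e_1)$ | subtracts $z_1c$ from the payers, then halves $z_1$ |
| $\mathsf{subtract}(\ell)$ | $\mathsf{pour}(2,e_3-\frac\ell2e_1)$ | $\mathsf{pour}(3,e_2-\frac\ell2e_1)$ | subtracts $\ell z_2$ from $z_1$ |

Each operation restores $z_3=0$. Its intermediate position is nonnegative whenever its result is. Hence both parts of Claim 2 hold for each operation, with $z'$ denoting the result.

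For $R\subseteq\{0,\dots,\ell-1\}$, let $\mathsf{test}(\ell,R)$ be a choice node. One successor performs $\mathsf{subtract}(\ell)$ and returns to this node. The others are the nodes $\mathsf{end}\big((\rho e_1+e_2)/(\rho+1)\big)$ for $\rho\in R$.

**Claim 3.** *Let $z\ge0$ be a position such that $z_3=0$, $z_2>0$, and $\nu=z_1/z_2$ is an integer. Then $z$ wins at $\mathsf{test}(\ell,R)$ if and only if $\nu\bmod\ell\in R$.*

**Proof of Claim.** The position wins at the end node for $\rho$ exactly when $\nu=\rho$. If $\nu\bmod\ell\in R$, subtract $\lfloor\nu/\ell\rfloor$ times and then go to the appropriate end node. Part 2 of Claim 2 shows that $z$ wins.

Otherwise, $z$ wins at no end node. If it wins at the test, then by part 1 of Claim 2 the position with ratio $\nu-\ell$ is nonnegative and also wins at the test. Repeating this argument produces a nonnegative position with a negative ratio, a contradiction. ∎

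We now translate the machine. Name its counters by the primes 2 and 3. A halting instruction becomes $\mathsf{end}(e_1)$. Every other instruction starts with a choice node, where the coalition either *gives up* by moving to $\mathsf{end}(e_1)$ or proceeds as follows.

- To increment counter $\ell$, it performs $\mathsf{scale}(1/\ell)$.
- To branch on counter $\ell$, it chooses a branch. The zero branch is a challenge node with successors $\mathsf{test}(\ell,\{1,\dots,\ell-1\})$ and $\mathsf{scale}(1/7)$. The nonzero branch is a challenge node with successors $\mathsf{test}(\ell,\{0\})$ and $\mathsf{scale}(\ell/7)$.
- To read, it chooses a letter $c$ and performs $\mathsf{pay}(c)$ and then $\mathsf{scale}(1/2)$.

In each case, the exit of $\mathsf{scale}$ is the next instruction. Let $v_0$ be the first instruction and $z^0=(\frac12,\frac12,0,x)$.

Suppose that $j$ instructions have been executed correctly and letters $c_1,\dots,c_k$ have been read. Let $v_j$ be the node reached and $z^j$ the position. By induction:

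- $z^j_1=2^{-k-1}$, $0<z^j_2\le2^{-j-1}$, and $z^j_3=0$;
- $z^j_1/z^j_2$ is an integer whose exponents of 2 and 3 are the values of the two counters;
- the payer coordinates of $z^j$ are $x-\sum_{i\le k}2^{-i}c_i$.

If $z^j\ge0$, then its value at $\mathsf{end}(e_1)$ is $-z^j_2<0$.

Assume that the machine runs forever on an input of value at most $x$. Along this run, all $z^j$ are nonnegative, and all tests are won by Claim 3. The coalition may give up at $v_j$. So Lemma 4 and part 2 of Claim 2 give
$$G(v_0,z^0)\ge\min\{0,G(v_j,z^j)\}\ge-2^{-j-1}$$
for every $j$. Thus, $z^0$ wins at $v_0$.

Conversely, assume that $z^0$ wins at $v_0$. If $z^j\ge0$ wins at $v_j$, then $v_j$ is not a halting instruction, and giving up does not win. So $z^j$ wins on some way of proceeding. At a branching instruction, Claim 3 shows that this way is the correct branch. By part 1 of Claim 2, the resulting position $z^{j+1}$ is nonnegative and wins at $v_{j+1}$.

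By induction, we obtain an infinite run of the machine. If it reads only finitely many letters, pad the input with zeros. The payer coordinates stay nonnegative, so the input has value at most $x$.

Finally, in all nodes above, the costs of the registers are at least $-3$ and the costs of the payers are nonnegative. Apply Lemma 3 with $B=3(e_1+e_2+e_3)$. ∎

**Definition 7.** A set $S\subseteq[0,1]^d$ is *upward closed* if $x\in S$ and $x\le x'\in[0,1]^d$ imply $x'\in S$. It is *effectively closed* if some algorithm lists open boxes with rational corners such that $S$ consists of the points of $[0,1]^d$ lying in none of them.

**Theorem 3.** *For $d\ge1$ and $S\subseteq[0,1]^d$, the following are equivalent.*

1. *There are a finite rational game, a state, a variable, a coalition, and a rational vector $x_0$ of budgets for all but $d$ of its members such that*
$$S=\{x\in[0,1]^d:(x_0,x)\text{ is affordable}\}.$$
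2. *The set $S$ is upward closed and effectively closed.*

*In item 1, one can always take $3+d$ agents and $x_0=(\frac72,\frac72,3)$.*

**Proof.** Assume item 1. Larger budgets remain affordable, so $S$ is upward closed. By Corollary 2, $S$ is the set where $\mu(x)=m_*([C]_{(x_0,x)}p,w,1)$ is nonnegative. By Theorem 2, we can list all pairs of a rational point $x\in[0,1]^d$ and a rational $\tau>0$ such that $\mu(x)<-\tau$. For each pair, output the open cube with center $x$ and radius $\tau$. By Lemma 1, $\mu$ is 1-Lipschitz in the maximum norm. So these cubes miss $S$ and cover the rest of $[0,1]^d$.

Assume item 2. Consider a machine that works in rounds. In round $k$, it reads $c_k$ and runs the listing algorithm for $k$ steps. It halts if the cube
$$\sum_{i\le k}2^{-i}c_i+[0,2^{-k}]^d$$
lies inside a box listed so far. This machine runs forever exactly when the value of its input is in $S$. By Lemma 5, $(\frac72,\frac72,3,x)$ is affordable if and only if some point of $S$ is at most $x$. Since $S$ is upward closed, this means $x\in S$. ∎

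For example, take $S=[\omega,1]$, where $\omega=\sum2^{-i}$ and the sum is over the indices $i\ge1$ of halting Turing machines. We obtain a finite rational game with four agents in which, once three budgets are fixed, the least affordable budget of the fourth agent is not a computable number.

**Theorem 4.** *Deciding whether $(\frac72,\frac72,3)$ is affordable at a given state of a given finite rational game with three agents is $\Pi^0_1$-complete.*

**Proof.** By Lemma 5 with $d=0$, non-halting of two-counter machines reduces to this problem. By Corollary 2 and Theorem 2, its negative instances can be listed. ∎

There is no conflict with Theorem 2. The coalition can give up after $j$ instructions at a loss of at most $2^{-j-1}$. So a long computation has only a small effect on the margin, even though it decides whether the margin is negative.

## 9 Conclusion

We have determined which sets of budgets patient coalitions can afford in finite rational games when some members have fixed rational budgets. Apart from monotonicity, the only restriction is effective closedness. Exact affordability is undecidable for three agents, while margins of coalitions of bounded size can be approximated efficiently for every discount factor and in the limit.

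Two questions remain open here. One is whether affordability is decidable for two agents. The other is whether the exponent $1/3$ can be improved when the constant may depend on the whole game.

# Technical Appendix

## A Optimality of the Exponent

The arena below is a finite version of one-dimensional online linear optimization with costly switching; compare Chen et al. [2020].

Fix an integer $L\ge8$. There are two agents and two nodes, $v_0$ and $v_1$. At each step, the coalition picks $s=j/L$ with $j\in\{-L,\dots,L\}$, and the mechanism picks $g\in\{-1,1\}$. The next node is $v_{j\bmod2}$. Let $\iota=1$ if the node changes and $\iota=0$ otherwise. The two agents pay $gs+\iota+g$ and $gs+\iota-g$.

Write $\lambda=1-\gamma$, and call $\theta_i=\lambda\gamma^i$ the weight of step $i$. Let $X$ and $Z$ be the running sums of $\theta_i(g_is_i+\iota_i)$ and $\theta_ig_i$. Then $-G_\gamma(v_0,0,1)$ is the infimum, over the strategies of the coalition, of the worst-case final value of $X+|Z|$.

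**Lemma 6.** $-G_*(v_0,0,1)\le1/(2L)$.

**Proof.** For $\mu>0$, let $h(Z)=\max_{|y|\le1}(yZ-\mu y^2/2)$. Then $h(0)=0$, $h(Z)\ge|Z|-\mu/2$, $|h'|\le1$, and $h'$ is $(1/\mu)$-Lipschitz.

Fix $\tau>0$. Divide time into blocks of weight between $\tau$ and $\tau+\lambda$, followed by one infinite block of weight at most $\tau$. At the start of each block, the coalition picks $s$ with $|s+h'(Z)|\le1/(2L)$ and keeps it throughout the block. The node changes at most once per block. So a block of weight $T$ increases $X+h(Z)$ by at most $T/(2L)+T^2/(2\mu)+\lambda$. In the end,
$$X+|Z|\le\frac1{2L}+\frac{\tau+\lambda}{2\mu}+\lambda\Big(\frac1\tau+1\Big)+\frac\mu2.$$
Let $\lambda$, then $\tau$, and then $\mu$ tend to zero. ∎

**Lemma 7.** *If $\lambda=8/L^3$, then $-G_\gamma(v_0,0,1)\ge3/(4L)$.*

**Proof.** For $k\in\{0,1\}$, let $\psi_k(Z)$ be the maximum of $yZ-y^2/L$ over all $y=l/L$, where $l$ is an integer of parity different from $k$. Completing the square gives
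$$LZ^2/4-L^{-3}\le\psi_k(Z)\le LZ^2/4.\tag{8}$$
At node $v_k$, consider the potential $X+\psi_k(Z)$. Initially it is at least $-L^{-3}$.

The first phase lasts while $\gamma^i\ge1/8$ and $|Z|<2/L$. Suppose that in this phase the coalition picks $s=j/L$. The mechanism takes a maximizer $y$ for $\psi_{j\bmod2}(Z)$ and lets $g$ be the sign of $s+y$. By parity, $|s+y|\ge1/L$. If the node changes, the extra payment $\theta_i\ge L^{-3}$ covers the change from one function $\psi_k$ to the other, by (8). Hence the potential grows by at least $\theta_ig(s+y)\ge\theta_i/L$.

Let $T$ be the total weight of the first phase. At its end, $|Z|\le2/L+\lambda$, and (8) gives
$$X+|Z|\ge\frac TL-\frac1{L^3}+\Big[\frac1L-\frac L4\Big(|Z|-\frac2L\Big)^2\Big].$$
The bracket is nonnegative. Either $T>7/8$, or $|Z|\ge2/L$ and the bracket is at least $1/L-16/L^5$. In both cases, $X+|Z|\ge3/(4L)$.

From then on, the mechanism picks $g$ with $gZ\ge0$. Each step changes $X+|Z|$ by $\theta_i(gs+\iota+1)\ge0$. ∎

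**Theorem 5.** *For each integer $L\ge8$, there is a finite rational game with two agents, $n=3$, and $K=5$ in which, for $1-\gamma=8/L^3$ and some state $w$,*
$$m_*([\mathcal A]_{(2,2)}p,w,1)-m_\gamma([\mathcal A]_{(2,2)}p,w,1)\ge\tfrac18(1-\gamma)^{1/3}.$$
*Hence the exponent in Theorem 1 cannot be increased if the constant depends only on $n$, $K$, and the formula.*

**Proof.** Apply the construction of Lemma 3 with $B=(2,2)$, and take $w=v_0$. By (6), the two margins equal $G_*(v_0,0,1)$ and $G_\gamma(v_0,0,1)$. By Lemmas 6 and 7, their difference is at least $1/(4L)=\frac18(1-\gamma)^{1/3}$. ∎
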